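# Near-Minimum Input Selection for Cohesive Synchronization in Balanced Kuramoto Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of oscillators can be brought into step by holding a few of its nodes at a reference phase. Existing guarantees for choosing these inputs in Kuramoto networks refer to the smallest set that passes a sufficient test, which can be far larger than the set actually needed. This paper compares with the true minimum. We require that, from initial states near a target and for all natural frequencies within given bounds, the frequencies synchronize and the phases settle within $\gamma$ of the target. For $\gamma<\pi/3$ on directed graphs and $\gamma<\pi/2$ on undirected graphs, we give a condition that is sufficient in every signed network and necessary in balanced ones. We then show that the nonlinear equilibrium behind this condition has a submodularity ratio bounded independently of the network. For balanced networks of $n$ nodes, fixed $\gamma$ in these ranges and small $\epsilon$, a polynomial-time algorithm meets the tolerance $\gamma+\epsilon$ with $O(\log(n/\epsilon))$ times the minimum number of inputs for tolerance $\gamma$. On directed graphs with $\epsilon=n^{-2}$, this order is optimal unless P = NP.

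## I. Introduction

Power grids, distributed clocks and populations of pacemaker cells all depend on oscillators keeping a common rhythm. The Kuramoto model describes such systems by a natural frequency at each node and a sinusoidal interaction on each edge. Unequal frequencies, one-way edges and repulsive couplings can each prevent synchronization. One remedy is to pin some nodes, called inputs, to a reference.

Sahabandu, Clark, Bushnell and Poovendran [1] studied the choice of inputs in signed, directed, heterogeneous networks. Their main result [1, Theorem 4] gives frequency synchronization, from a restricted set of initial states, when

$$\lambda_{\min}(R(S))>\|D(S)^T\omega\|_2. \tag{1}$$

Here $S$ is the input set, $\omega$ is the vector of natural frequencies, and the matrices are recalled in Section V-C. Their algorithm approximates the smallest set passing a test of this form. However, (1) forces every node with two or more incoming edges to be an input. On a complete graph it asks for all $n$ nodes, even when one is enough.

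Two questions follow. Which input sets actually synchronize a given network? How closely can an efficient algorithm approach the smallest of them? We study both for synchronization near a target state, with phase tolerance $\gamma$ and bounded natural frequencies. The contributions are as follows.

- We give a sufficient condition for signed networks that is also necessary for balanced ones. It covers $\gamma<\pi/3$ on directed graphs and $\gamma<\pi/2$ on undirected graphs (Theorem 1).
- We prove that the equilibrium phases in this condition have submodularity ratio at least $\cos^2\Gamma$ whenever they are bounded by $\Gamma<\pi/2$ (Theorem 2).
- For balanced networks and fixed tolerances in the above ranges, we approximate the true minimum within a factor $O(\log(n/\epsilon))$, while exceeding the tolerance by at most $\epsilon$ (Theorem 3).
- We prove a matching lower bound on directed graphs at $\epsilon=n^{-2}$, and stronger hardness results for unbalanced networks (Theorem 4).

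Section II reviews related work, and Section III collects background. Section IV states the problem. Section V derives the synchronization conditions, and Section VI gives the algorithm. Section VII contains examples, and Section VIII concludes.

## II. Related Work

For networks without inputs, the exact threshold for frequencies in a given interval is known on the complete graph [2]. Tests based on the linearized model were proposed for undirected graphs in [3], and rigorous versions appear in [4], [5]. Directed graphs with large positive coupling are treated in [6]. Acyclic signed graphs and oriented cycles are treated in [7]. These papers do not select inputs.

Wang and Doyle [8] analyze undirected, positively coupled networks with a pacemaker. They prove locking when the phases stay within $\pi/4$ of the pacemaker. For larger deviations, their condition requires it to act on every node.

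Apart from [1], the closest work is that of Clark, Alomair, Bushnell and Poovendran [9]. We take from it the combination of frequency synchronization with a phase tolerance, and the use of invariant boxes. That paper assumes undirected graphs with positive weights and a node tolerance of at most $\pi/4$. It can certify larger sets of initial states than ours. Its optimality bounds, like those of [1], are relative to a sufficient condition.

In linear networks, hitting times and inverse grounded Laplacians are supermodular in the input set [10], [11]. The first phase of our algorithm rests on this fact. The submodularity ratio is due to Das and Kempe [12], and the greedy covering analysis follows Wolsey [13]. Our convergence proof uses contraction in a state-dependent norm, a method developed in [14]. To our knowledge, the bound on the ratio for the nonlinear equilibrium and the resulting guarantee against the true minimum are new.

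## III. Notation and Preliminaries

### A. Notation

Inequalities and scalar functions act on vectors entrywise. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, $s_+=\max\{s,0\}$, and $D^+$ for the upper right Dini derivative. A relation holds *off $S$* if it holds at every index outside $S$.

### B. Maximum and Comparison Principles

**Proposition 1 (Maximum principle).** Let $(Bp)_i=\beta_ip_i+\sum_jb_{ij}(p_i-p_j)$ with $\beta_i,b_{ij}\ge0$. Suppose every node is reachable from $S$ along edges $(j,i)$ with $b_{ij}>0$. If $Bp\ge0$ off $S$ and $p\ge0$ on $S$, then $p\ge0$. In particular, the system $Bp=f$ off $S$, $p=0$ on $S$, has a unique solution.

*Proof.* A negative minimum at $i\notin S$ is also attained at every $j$ with $b_{ij}>0$. It is therefore attained on $S$, a contradiction. ∎

**Proposition 2 (Comparison principle, [15], [16]).** Let $f$ be Lipschitz, with $f_i$ nondecreasing in $p_j$ for $j\ne i$, and let $\dot p=f(p)$.

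1. If $z$ is continuous, $D^+z\le f(z)$ and $z(0)\le p(0)$, then $z(t)\le p(t)$ for $t\ge0$.
2. If $f(p(0))\le0$, then $p(t)$ is nonincreasing.

## IV. Problem Formulation

Consider a directed graph without self-loops on a set $V$ of $n$ nodes. The edge $(j,i)$ has real weight $K_{ji}$, and absent edges have weight zero. The network is *undirected* if $K_{ij}=K_{ji}$ for all $i,j$. Inputs $i\in S$ satisfy $\theta_i\equiv0$. The other nodes, called followers, obey

$$\dot\theta_i=\omega_i-\sum_jK_{ji}\sin(\theta_i-\theta_j). \tag{2}$$

The natural frequencies satisfy $|\omega|\le w$ for a given vector $w\ge0$.

Each node has a target phase $\phi_i\in\{0,\pi\}$, and inputs are drawn from a given candidate set $U\subseteq\{i:\phi_i=0\}$. Replacing $\theta_i$ by $\theta_i-\phi_i$ and $K_{ji}$ by $K_{ji}\cos(\phi_i-\phi_j)$ preserves the form of (2). We make this standard change of variables, so the target is $\theta=0$.

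An edge whose new weight is negative is *frustrated*. The network is *balanced* if no edge is frustrated. Equivalently, in the original variables, attractive edges join equal targets and repulsive edges join opposite ones. A set $S$ is *rooted* if every node is reachable from it along unfrustrated edges.

**Definition 1.** Let $0<\gamma<\pi/2$. A rooted set $S\subseteq U$ is *$\gamma$-synchronizing* if there is a neighborhood of $0$ such that, for every $|\omega|\le w$, every trajectory starting there satisfies

$$\dot\theta(t)\to0,\qquad \limsup_{t\to\infty}\|\theta(t)\|\le\gamma .$$

The minimum size of such a set is denoted $\mathrm{OPT}(\gamma)$.

**Problems studied:** (i) characterize the $\gamma$-synchronizing sets (Section V), and (ii) approximate $\mathrm{OPT}(\gamma)$ (Section VI).

## V. Analytical Framework for Selecting Inputs

Set $a_{ij}=(K_{ji})_+$ and define

$$F_i(p)=\sum_ja_{ij}\sin(p_i-p_j),\qquad (Lp)_i=\sum_ja_{ij}(p_i-p_j),\qquad \ell_i=w_i+3\sum_j(-K_{ji})_+ .$$

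We call $\ell$ the *load*. It equals $w$ in a balanced network. For rooted $S$, the *envelope* $x(S)$ is the solution in $[0,\pi/2)^n$ of

$$F(x)=\ell\ \text{ off }S,\qquad x=0\ \text{ on }S. \tag{3}$$

Lemma 1 shows that there is at most one solution. If there is none, we put $\|x(S)\|=\infty$. Let $y(S)$ solve the linear system $Ly=\ell$ off $S$, $y=0$ on $S$, and let $\mu(S)=\|y(S)\|$.

### A. Frequency Synchronization: Main Result

**Theorem 1.** Let $0<\gamma<\pi/2$. In any signed network, suppose $S$ is rooted and $\|x(S)\|\le\gamma$. Then the following hold whenever $|\omega|\le w$ and $\|\theta(0)\|<\pi/2-\gamma$.

1. $\limsup_{t\to\infty}|\theta_i(t)|\le x_i(S)$ for every $i$.
2. If $\gamma<\pi/3$, or more generally if $\mu(S)\sin\gamma<1$, then $\theta(t)$ converges exponentially to an equilibrium that does not depend on $\theta(0)$.
3. If the network is undirected, then $\dot\theta(t)\to0$.

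Conversely, every $\gamma$-synchronizing set in a balanced network satisfies $\|x(S)\|\le\gamma$.

Thus, in a balanced network that is undirected or has $\gamma<\pi/3$, a rooted set $S\subseteq U$ is $\gamma$-synchronizing if and only if $\|x(S)\|\le\gamma$.

We prove two lemmas and then the theorem. A *barrier* for $S$ and $\ell$ is a vector $q\in[0,\pi/2)^n$ with $F(q)\ge\ell$ off $S$. It remains a barrier when its entries on $S$ are lowered to zero.

**Lemma 1.** If a rooted set $S$ has a barrier $q$, then (3) has a unique solution in $[0,\pi/2)^n$, and $x(S)\le q$. If also $|\omega|\le w$ and $|\theta(0)|\le q$, then $|\theta(t)|\le q$ for all $t\ge0$, and $\limsup|\theta_i(t)|\le x_i(S)$.

*Proof.* Extend the sine from $[-\pi/2,\pi/2]$ by the constants $\pm1$. With this extension, the system $\dot p=\ell-F(p)$ off $S$, $p=0$ on $S$, satisfies the hypotheses of Proposition 2. Start it at $p=q$ off $S$. Then $p(t)$ is nonincreasing, and it is nonnegative by comparison with $z\equiv0$. It therefore converges to a solution $x\le q$ of (3).

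By the mean value theorem, the difference of two solutions is annihilated off $S$ by a Laplacian with weights $a_{ij}\cos\xi_{ij}$, where $|\xi_{ij}|<\pi/2$. Proposition 1 gives uniqueness.

Suppose $\|\theta\|\le\pi/2$, and let $\sigma\in\{\pm1\}$ satisfy $\sigma\theta_i=|\theta_i|$. Then

$$\sigma\sin(\theta_i-\theta_j)=\sin|\theta_i|\cos\theta_j-\sigma\cos\theta_i\sin\theta_j\ge\sin(|\theta_i|-|\theta_j|).$$

A frustrated edge changes $\dot\theta_i$ by at most $|K_{ji}|$. Hence $D^+|\theta|\le\ell-F(|\theta|)$ off $S$. Comparison gives $|\theta(t)|\le p(t)\le q$ for as long as $\|\theta\|\le\pi/2$. Since $\|q\|<\pi/2$, this holds for all time. ∎

An envelope is a barrier for every larger input set and every smaller load. Hence $x(S)$ is nonincreasing in $S$ and nondecreasing in $\ell$.

**Lemma 2.** Let $S$ be rooted and $0<\gamma\le\Gamma<\pi/2$.

1. If $\mu(S)\le\sin\gamma$, then $\|x(S)\|\le\gamma$.
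2. If $\|x(S)\|\le\gamma$, then $\mu(S)\le2\tan(\gamma/2)$ and $1-\cos x(S)\le y(S)\sin\gamma$.
3. If $\ell$ has a barrier bounded by $\gamma$, then $(\sin\Gamma/\sin\gamma)\,\ell$ has a barrier bounded by $\Gamma$.

*Proof.* We use two identities, in which $u=\tan(a/2)$ and $v=\tan(b/2)$:

$$\frac{1+u^2}{2}\sin(a-b)=u-v+\frac{v(u-v)^2}{1+v^2}, \tag{4}$$

$$\sin a\,\sin(a-b)=\cos b-\cos a\cos(a-b). \tag{5}$$

1) Put $u=y/(1+\cos\gamma)\le\tan(\gamma/2)$ and $q=2\arctan u\le\gamma$. Since $u\ge0$, identity (4) gives $F_i(q)\ge(1+\cos q_i)(Lu)_i\ge\ell_i$ off $S$. So $q$ is a barrier.

2) Put $u=\tan((x-\gamma\mathbf 1)/2)\le0$. Now (4) gives $Lu\ge\ell/2$ off $S$. The vector $2u+2\tan(\gamma/2)\mathbf 1$ vanishes on $S$, so it dominates $y$ by Proposition 1. This proves the first bound. By (5), $L(1-\cos x)\le\ell\sin\gamma$ off $S$, and Proposition 1 gives the second.

3) Let $p\le\gamma$ be a barrier. Put $u=\tan(p/2)$, $m=\tan(\Gamma/2)/\tan(\gamma/2)\ge1$ and $q=2\arctan(mu)\le\Gamma$. For $v\ge0$ we have $m^2v/(1+m^2v^2)\ge v/(1+v^2)$. Applying (4) to $p$ and to $q$ therefore gives

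$$F_i(q)\ge\frac{m(1+u_i^2)}{1+m^2u_i^2}\,F_i(p).$$

The factor is nonincreasing in $u_i$ and equals $\sin\Gamma/\sin\gamma$ at $u_i=\tan(\gamma/2)$. ∎

*Proof of Theorem 1.* Write $x=x(S)$, $y=y(S)$ and $\mu=\mu(S)$. For $0\le b<\pi/2-\gamma$, the vector $x+b\mathbf 1$ is a barrier. Part 1 follows from Lemma 1.

For part 2, Lemma 2 gives $\mu\sin\gamma\le2(1-\cos\gamma)$, which is less than $1$ when $\gamma<\pi/3$. So assume $\mu\sin\gamma<1$. Then $\mu^2<2\tan(\gamma/2)/\sin\gamma<2$.

Let $z$ solve $Lz=\mathbf 1$ off $S$, $z=0$ on $S$. It is positive off $S$. Choose $\delta>0$ so small that

$$u=y\sin\gamma+\delta z\qquad\text{satisfies}\qquad\|u\|\le\min\{1,\sqrt2\sin\gamma\}.$$

Define the weights

$$g_i(\theta)=\cos\theta_i-1+u_i .$$

They vanish on $S$. On the box $\mathcal B=\{|\theta|\le x\}$, Lemma 2 gives $\delta z_i\le g_i\le u_i$.

Write $c_{ij}=\cos(\theta_i-\theta_j)$. For $i\notin S$, let

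$$H_i=\dot g_i+\sum_jK_{ji}c_{ij}g_i-\sum_j|K_{ji}c_{ij}|g_j,$$

where $\dot g_i$ is the derivative along (2). Thus

$$H_i=-\omega_i\sin\theta_i+\sum_j\Big(K_{ji}\big[\sin\theta_i\sin(\theta_i-\theta_j)+c_{ij}g_i\big]-|K_{ji}c_{ij}|g_j\Big).$$

We bound the summands on $\mathcal B$. By (5), the summand of an unfrustrated edge equals

$$a_{ij}\big[u_i-u_j+(1-|c_{ij}|)g_j+(1-c_{ij})(1-u_i)\big]\ \ge\ a_{ij}(u_i-u_j).$$

This holds for either sign of $c_{ij}$, so phase differences beyond $\pi/2$ are allowed. By the Cauchy–Schwarz inequality, the summand of a frustrated edge is at least

$$-|K_{ji}|\sin\gamma\,\big(|\sin(\theta_i-\theta_j)|+2\sqrt2\,|c_{ij}|\big)\ \ge\ -3|K_{ji}|\sin\gamma .$$

Hence $H_i\ge(Lu)_i-\ell_i\sin\gamma=\delta$ on $\mathcal B$.

By continuity, for small $b>0$ we have $g_i>0$ and $H_i\ge\delta/2$ for all followers on the box $\mathcal B'=\{|\theta_i|\le x_i+b,\ i\notin S\}$. This box is forward invariant by Lemma 1, and the trajectory enters it by part 1.

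Along a trajectory in $\mathcal B'$, let $v$ solve the variational equation

$$\dot v_i=-\sum_jK_{ji}c_{ij}(v_i-v_j)\ \text{ off }S,\qquad v=0\ \text{ on }S.$$

Put $N=\max_{i\notin S}|v_i|/g_i$. At any index attaining the maximum,

$$D^+(|v_i|/g_i)\le-NH_i/g_i\le-\delta N/2 .$$

So $N$ decays exponentially. The weights are bounded above and away from zero on $\mathcal B'$, so $v$ decays exponentially, uniformly over trajectories in $\mathcal B'$. Taking $v=\dot\theta$ proves exponential convergence to an equilibrium. Since $\mathcal B'$ is convex, integrating the derivative of the flow along a segment shows that any two trajectories in it have the same limit.

For part 3, system (2) is the gradient flow of

$$W=-\sum_{i\notin S}\omega_i\theta_i-\sum_{i<j}K_{ij}\cos(\theta_i-\theta_j).$$

The trajectory is bounded, so $\int_0^\infty\|\dot\theta\|_2^2\,dt<\infty$. Since $\ddot\theta$ is bounded, $\dot\theta\to0$.

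For the converse, take $\omega=w$. A limit point $p$ of a synchronizing trajectory satisfies $\|p\|\le\gamma$, $p=0$ on $S$, and $F(p)=w\ge0$ off $S$. If $p$ had a negative minimum at $i$, every term of $F_i(p)$ would be nonpositive, and hence zero. The minimum would then propagate back to $S$, which is impossible. Thus $p\ge0$, and $p=x(S)$. ∎

In a balanced network with $w>0$, rootedness follows from the rest of Definition 1. Indeed, a node minimizing $p$ among the unreachable nodes would have $F_i(p)\le0<w_i$.

### B. Frequency Synchronization: A Linear Test

**Corollary 1.** In any signed directed network, a rooted set $S\subseteq U$ with $\mu(S)\le\sin\gamma$ is $\gamma$-synchronizing, for every $0<\gamma<\pi/2$. In a balanced network, $\mu(S)\le2\tan(\gamma/2)$ is necessary.

*Proof.* Combine Lemma 2 with Theorem 1. In the first case, $\mu\sin\gamma\le\sin^2\gamma<1$. ∎

### C. Comparison with the Eigenvalue Condition

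Restrict attention to the followers and the edges entering them. In (1), $D=D(S)$ is the incidence matrix and $R(S)$ is the symmetric part of $D^T\hat DK$. Here $\hat D$ keeps only the $+1$ entry at the head of each edge, and $K$ is the diagonal matrix of weights.

The next proposition extends the convergence in Theorem 1 to attached trees. When all nodes are reachable from the inputs, [1, Theorem 4] is the special case in which there is nothing but these trees. Almost global convergence on such trees is proved in [7].

**Proposition 3.**

1. Convergence to an equilibrium persists when followers are attached one at a time, each with a single incoming edge $(j,i)$ and $|\omega_i|<|K_{ji}|$. Their initial phases are arbitrary.
2. If every node is reachable from $S$ and (1) holds, then all followers arise in this way, starting from the inputs alone.

*Proof.* 1) A new follower satisfies a scalar equation

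$$\dot\vartheta=\omega_0-K_0\sin(\vartheta-\psi)+o(1),\qquad|\omega_0|<|K_0|. \tag{6}$$

For large $t$, a point where the limiting field is nonzero can be crossed in only one direction, and the same holds for its $2\pi$-translates. Both directions occur in each period, so $\vartheta$ is bounded. No such point lies strictly between $\liminf\vartheta$ and $\limsup\vartheta$. Hence $\vartheta$ converges, and then $\dot\vartheta\to0$.

2) Two edges entering the same follower give equal columns of $\hat D$, which contradicts positive definiteness of $R(S)$. The followers therefore form trees rooted at inputs. For the edge $e=(j,i)$, put $s_e=\omega_i/K_{ji}$. Then $\hat DKs=\omega$, so

$$\lambda_{\min}(R(S))\|s\|_2^2\le s^TD^T\omega\le\|s\|_2\|D^T\omega\|_2 .$$

By (1), $\|s\|_2<1$. ∎

## VI. Algorithm for Selecting a Near-Minimum Set of Control Inputs

### A. Submodularity Ratio of the Envelope

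The function $-x_i(S)$ is not submodular (Example 3). It does satisfy the inequality that greedy selection needs, up to a factor independent of the graph and its weights.

**Theorem 2.** Let $S$ be rooted and $\|x(S)\|\le\Gamma$, where $0<\Gamma<\pi/2$. For every $T\subseteq V$,

$$\sum_{t\in T}\big(x(S)-x(S\cup\{t\})\big)\ \ge\ \cos^2\Gamma\,\big(x(S)-x(S\cup T)\big). \tag{7}$$

The proof turns differences of equilibria into subsolutions and supersolutions of one linear equation. On $[0,\Gamma]$, define

$$\Phi(s)=\frac{\sin\Gamma-\sin(\Gamma-s)}{\cos\Gamma},\qquad\Psi(s)=\cos^2\Gamma\,\big(\tan\Gamma-\tan(\Gamma-s)\big).$$

Both functions are increasing, vanish at $0$, and have derivative $1$ there. Moreover, $\Phi$ is convex and $\Psi$ is concave. The concave function $\Psi-\cos^2\Gamma\,\Phi$ vanishes at $0$ and at $\Gamma$. Therefore

$$\cos^2\Gamma\,\Phi(s)\le\Psi(s)\le s\le\Phi(s). \tag{8}$$

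For $q\in[0,\Gamma]^n$, let $L^q$ be the Laplacian with weights $a_{ij}\cos(q_i-q_j)$.

**Lemma 3.** If $0\le\eta\le q\le\Gamma\mathbf 1$, then for every $i$,

$$\frac{(L^q\Phi(\eta))_i}{\Phi'(\eta_i)}\ \le\ F_i(q)-F_i(q-\eta)\ \le\ \frac{(L^q\Psi(\eta))_i}{\Psi'(\eta_i)} .$$

*Proof.* Fix an edge $(j,i)$. Put $\alpha=\Gamma-\eta_i$, $\beta=\Gamma-\eta_j$, $e=\beta-\alpha$ and $d=q_i-q_j$. The hypothesis gives $-\alpha\le d\le\beta$. The function

$$\Delta(d)=\frac{\sin d-\sin(d-e)}{\cos d}=\sin e+(1-\cos e)\tan d$$

is nondecreasing in $d$. At the two endpoints,

$$\Delta(-\alpha)=\frac{\sin\beta-\sin\alpha}{\cos\alpha}=\frac{\Phi(\eta_i)-\Phi(\eta_j)}{\Phi'(\eta_i)},$$

$$\Delta(\beta)=\frac{\sin(\alpha+e)-\sin\alpha}{\cos\beta}\le\frac{\cos\alpha\sin e}{\cos\beta}=\frac{\Psi(\eta_i)-\Psi(\eta_j)}{\Psi'(\eta_i)} .$$

Multiply by $a_{ij}\cos d$ and sum over $j$. ∎

*Proof of Theorem 2.* We may assume $T\cap S=\emptyset$. Write $x=x(S)$, $\eta^T=x-x(S\cup T)$ and $\eta^t=x-x(S\cup\{t\})$. These differences lie between $0$ and $x$.

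Off $S\cup T$, all the envelopes involved solve $F=\ell$. Lemma 3 therefore gives $L^x\Phi(\eta^T)\le0$ and $L^x\Psi(\eta^t)\ge0$ there. So

$$h=\sum_{t\in T}\Psi(\eta^t)-\cos^2\Gamma\,\Phi(\eta^T)$$

satisfies $L^xh\ge0$ off $S\cup T$. It vanishes on $S$. At $t\in T$ we have $\eta^t_t=\eta^T_t=x_t$, so $h_t\ge0$ by (8). Proposition 1 gives $h\ge0$. Using (8) again,

$$\sum_t\eta^t\ge\sum_t\Psi(\eta^t)\ge\cos^2\Gamma\,\Phi(\eta^T)\ge\cos^2\Gamma\,\eta^T.\qquad∎$$

### B. The Algorithm and Its Optimality Bound

Theorem 2 applies only once an envelope exists. The algorithm therefore first solves a linear covering problem, and then raises the load in stages.

Let $0<\epsilon\le1$ and $\gamma'=\gamma+\epsilon<\pi/2$. Set

$$\kappa=\cos^2\gamma',\qquad\Gamma=\arccos\sqrt{\kappa/2},\qquad\rho=\frac{\sin\Gamma}{\sin\gamma'},\qquad\lambda=\frac1{8\tan(\gamma/2)}.$$

Let $r(S)$ solve $(Lr)_i=\lambda\ell_i(1-r_i)$ off $S$, with $r=0$ on $S$. Let $x(S,\tau)$ be the envelope for the load $\tau\ell$. Define

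$$P_{\rm lin}(S)=\sum_i\big(r_i(S)-\tfrac14\big)_+,\qquad P_\tau(S)=\sum_i\big(x_i(S,\tau)-\gamma\big)_+ .$$

> **Algorithm 1.** *Input:* the network, $w$, $U$, $\gamma$, $\epsilon$. *Output:* an input set $S$.
>
> 1. In the graph of unfrustrated edges, take one candidate from each strongly connected component with no incoming edge. Call this set $S$.
> 2. While $P_{\rm lin}(S)>1/4$, add the candidate that lowers $P_{\rm lin}$ most.
> 3. Set $\tau\leftarrow1/8$.
> 4. While $\tau<1$:
>    - Set $\tau\leftarrow\min\{1,\rho\tau\}$.
>    - While $P_\tau(S)>\epsilon$, add the candidate that lowers $P_\tau$ most.
> 5. Return $S$.

**Theorem 3.** In any signed network, suppose some rooted $S^*\subseteq U$ has $\|x(S^*)\|\le\gamma$, and let $k$ be the smallest size of such a set. Algorithm 1 returns a rooted set with

$$\|x(S)\|\le\gamma+\epsilon,\qquad|S|\le\frac{Ck}{\cos^4(\gamma+\epsilon)}\ln\frac{2n}{\epsilon},$$

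where $C$ is an absolute constant. It can be implemented in time polynomial in the input size, $\log(1/\epsilon)$ and $1/\kappa$. Moreover:

1. If $\gamma+\epsilon<\pi/3$ or the network is undirected, then $S$ is $(\gamma+\epsilon)$-synchronizing.
2. If the network is balanced, then $k\le\mathrm{OPT}(\gamma)$.

*Proof.* We first analyze one greedy step. Let $f(S)$ be a vector that is nonincreasing in $S$, with $f(S^*)\le b\mathbf 1$. Suppose $f$ satisfies (7) at the current set, with some $\beta\in(0,1]$ in place of $\cos^2\Gamma$. Put

$$e_i=(f_i(S)-b)_+,\qquad P(S)=\sum_ie_i,\qquad\eta^t=f(S)-f(S\cup\{t\}).$$

Then $\sum_{t\in S^*}\eta^t_i\ge\beta e_i$, and so

$$\sum_{t\in S^*}\big(P(S)-P(S\cup\{t\})\big)=\sum_i\sum_t\min\{e_i,\eta_i^t\}\ge\sum_i\min\Big\{e_i,\sum_t\eta_i^t\Big\}\ge\beta P(S).$$

A greedy step therefore multiplies $P$ by at most $1-\beta/k$.

*Step 1.* The set $S^*$ meets each of the components in question. So this step is feasible, adds at most $k$ nodes, and makes $S$ rooted.

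*Step 2.* Proposition 1 gives $0\le r\le1$ and $r\le\lambda y$. By Lemma 2, $r(S^*)\le1/4$. The difference $\eta^T=r(S)-r(S\cup T)$ is annihilated by $L+\lambda\operatorname{diag}(\ell)$ off $S\cup T$, and equals $r(S)$ on $S\cup T$. Proposition 1 then gives $0\le\eta^T\le\sum_{t\in T}\eta^t$.

The greedy estimate thus applies with $\beta=1$, and at most $\lceil k\ln3n\rceil$ nodes are added. At the end $r\le1/2$, so $Lr\ge\lambda\ell/2$ off $S$. It follows that $\mu(S)\le1/\lambda\le8\sin\gamma$. By Lemma 2, $\|x(S,1/8)\|\le\gamma$.

*Step 4.* Before each increase of $\tau$, the envelope is bounded by $\gamma'$. After the increase it is bounded by $\Gamma$, by part 3 of Lemma 2, and adding inputs preserves this bound. Also $\|x(S^*,\tau)\|\le\gamma$. By Theorem 2, the greedy estimate applies with $\beta=\kappa/2$. Since $P_\tau<2n$ initially, a round adds at most $\lceil(2k/\kappa)\ln(2n/\epsilon)\rceil$ nodes. It ends with the envelope bounded by $\gamma'$.

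Finally, $\rho^2\ge1+\kappa/2$ gives $\ln\rho\ge\kappa/5$, so there are at most $12/\kappa$ rounds. Summing proves the size bound. Statements 1 and 2 follow from Theorem 1. The implementation is given in Appendix A. ∎

### C. Limits of Efficient Selection

**Theorem 4.** The following tasks are NP-hard, even on acyclic directed networks.

1. For fixed $0<\gamma<\pi/3$, positive weights and $U=V$: finding a $(\gamma+n^{-2})$-synchronizing set of size at most $c_0\ln n\cdot\mathrm{OPT}(\gamma)$. Here $c_0>0$ is a constant.
2. For fixed $0<\gamma\le\gamma'<\pi/2$, with frustrated edges allowed and $U$ given: distinguishing networks that have a $\gamma$-synchronizing set from networks that have no $\gamma'$-synchronizing set.
3. For fixed $\delta>0$, signed weights, given $\omega$, $U=V$ and no phase tolerance: approximating within $n^{1-\delta}$ the fewest inputs for which $\dot\theta\to0$ from almost every initial state.

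The proof is in Appendix B.

## VII. Examples

The examples below are solved in closed form. No simulations are reported.

**Example 1 (Complete graph).** Take $n\ge3$, unit weights, $U=V$ and $w=(\sin\gamma)\mathbf 1$. One input gives $\mu=\sin\gamma$, so $\mathrm{OPT}(\gamma)=1$ by Corollary 1. Every node has at least two incoming edges, so (1) fails whenever there is a follower.

**Example 2 (Both bounds on $\mu$ in Lemma 2 are sharp).** A single follower has $x=\arcsin\mu$, so $\sin\gamma$ cannot be raised.

For the other bound, take nodes $0,\dots,N$ with input $0$, and put $h=\gamma/N$. Each node $i\ge1$ receives weight $1/\sin h$ from node $i-1$. Each node $1\le i<N$ also receives weight $1/\sin((N-i)h)$ from node $N$. Let $w_N=1$ and $w_i=0$ otherwise. Then $x_i=ih$, so $\|x\|=\gamma$.

The differences $z_l=y_N-y_{N-l}$ satisfy $z_1=\sin h$ and $z_{l+1}=z_l(1+\sin h/\sin lh)$. By induction,

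$$z_l=\frac{2\cos(h/2)\sin(lh/2)}{\cos((l-1)h/2)} .$$

Hence $y_N=z_N\to2\tan(\gamma/2)$ as $N\to\infty$. So no threshold on $\mu$ alone decides whether $\|x(S)\|\le\gamma$.

**Example 3 (Exact submodularity fails).** An input drives three nodes, each with envelope $\alpha>0$. A fourth node with zero load receives unit weight from each of them. Pinning all three lowers its envelope by $\alpha$. Pinning one leaves it at the root of $\sin x=2\sin(\alpha-x)$, which exceeds $2\alpha/3$. The three individual gains therefore sum to less than the joint gain.

## VIII. Conclusions

In balanced Kuramoto networks, one nonlinear equilibrium decides whether an input set is $\gamma$-synchronizing, for $\gamma<\pi/3$ on directed graphs and $\gamma<\pi/2$ on undirected graphs. Its submodularity ratio yields a logarithmic approximation of the true minimum number of inputs, with a small excess in the tolerance. With frustrated edges, the condition remains sufficient, and the size guarantee is relative to that condition.

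Two questions remain open. We do not know an exact criterion for directed graphs when $\pi/3\le\gamma<\pi/2$. Also, apart from attached trees, the convergence results require $\|\theta(0)\|<\pi/2-\gamma$, and selection for larger sets of initial states is not resolved here.

## Appendix

### A. Implementation of Algorithm 1

Step 2 requires only linear solves. In Step 4, envelopes are approximated from above by barriers.

Write $\ell$ for the current load. Let $q\le\Gamma$ be a barrier vanishing on $S$, and put $\eta=q-x(S)$. Solve

$$L^qh=F(q)-\ell\ \text{ off }S,\qquad h=0\ \text{ on }S.$$

The right-hand side is nonnegative, so $h\ge0$. Since $\Phi'\le1/\cos\Gamma$ and $\Psi'\ge\cos^2\Gamma$, Lemma 3 and Proposition 1 give

$$\Phi(\eta)\le h/\cos\Gamma,\qquad\Psi(\eta)\ge h\cos^2\Gamma .$$

Thus $\zeta=\Psi^{-1}(h\cos^2\Gamma)$ is defined, and (8) yields $\eta\cos^3\Gamma\le\zeta\le\eta$. Lemma 3 applied to $\zeta$ gives $F(q)-F(q-\zeta)\le F(q)-\ell$ off $S$. Hence $q-\zeta$ is again a barrier, and its error is at most $(1-\cos^3\Gamma)\eta$.

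Accuracy $\delta$ therefore takes $O(\cos^{-3}\Gamma\,\log(2/\delta))$ linear solves. The first barrier comes from part 1 of Lemma 2, and part 3 updates it when the load increases. When an input is added, its entry is set to zero.

Take $\delta=\epsilon\cos^2\Gamma/(4n^2)$. The computed potential exceeds $P_\tau$ by between $0$ and $n\delta$. Stopping thus implies $P_\tau\le\epsilon$, and continuing implies $P_\tau>\epsilon/2$. In the latter case the chosen candidate leaves a potential of at most

$$\Big(1-\frac{\cos^2\Gamma}{k}\Big)P_\tau+n\delta\le\Big(1-\frac{\cos^2\Gamma}{2k}\Big)P_\tau .$$

This changes only the constant $C$.

There are polynomially many updates. Each consists of elementary functions and the inversion of a grounded Laplacian, whose inverse has norm at most exponential in a polynomial of the stated parameters. An update amplifies rounding errors by at most such a factor. Polynomially many digits therefore suffice, with potentials rounded upward. ∎

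### B. Proof of Theorem 4

Each construction has a root $o$ with no incoming edge, which must be an input.

*Part 1.* For some $c>0$, set cover is NP-hard to approximate within $c$ times the logarithm of the instance size [17]. Create a node for each set, driven by $o$ with unit weight. Create a node for each element $v$, receiving weight $1/d_v$ from each of the $d_v$ sets containing it. Put $w=(\sin\alpha)\mathbf 1$, where $\sin\alpha$ is rational and

$$\gamma+n^{-2}<2\alpha<\gamma+2n^{-2}.$$

An unpinned set node has envelope $\alpha$. If a fraction $p$ of the sets containing an unpinned element are pinned, its envelope solves

$$p\sin x+(1-p)\sin(x-\alpha)=\sin\alpha .$$

For $p=0$ this gives $x=2\alpha>\gamma+n^{-2}$. Otherwise $p\ge1/n$. The left side is increasing and $1$-Lipschitz in $x$, so for large $n$,

$$x\le2\alpha-(\sin2\alpha-\sin\alpha)/n\le\gamma .$$

By Theorem 1, at either tolerance, a set containing $o$ is synchronizing exactly when every element is pinned or belongs to a pinned set. A pinned element can be replaced by a set containing it. Input sets therefore correspond to covers, up to the single node $o$.

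*Part 2.* We reduce from exact cover [18], with $m$ sets. Fix $\alpha$ with rational sine and an integer $M$ such that

$$0<\alpha<\min\{\gamma,\ \pi/8,\ \pi/2-\gamma'\},\qquad2M\sin(\alpha/2)\cos(\gamma'+\alpha/2)>1 .$$

Use unit edges from $o$ to a node $s$, and from $s$ to nodes $p_0,\dots,p_m$. The nodes $p_1,\dots,p_m$ represent the sets. An element $v$ lying in $d_v\ge1$ sets receives weight $M$ from each of them, $-M(d_v-1)$ from $p_0$, and $1-M$ from $o$. Put $w_s=\sin\alpha$, let $w=0$ elsewhere, and let $U=\{o,p_1,\dots,p_m\}$.

If $S$ is $\gamma'$-synchronizing, then for $\omega=w$ there is an equilibrium with $\|\theta\|\le\gamma'$. In it, $s$ and all unpinned $p_j$ have phase $\alpha$. If $m_v$ pinned sets contain $v$, the equilibrium equation at $v$ is

$$\sin\theta_v=2M(1-m_v)\sin(\alpha/2)\cos(\theta_v-\alpha/2).$$

The choice of $M$ forces $m_v=1$, so the pinned sets form an exact cover.

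Conversely, pin $o$ and an exact cover, and start near $0$. The node $s$ and the unpinned $p_j$ stay in $[-\alpha,\alpha]$ and converge. The unpinned $p_j$ obey the same contracting scalar equation, so their differences decrease to zero. Each element then satisfies $\dot\theta_v=-\sin\theta_v+e_v(t)$, where $e_v$ is uniformly small and tends to zero. Hence $\theta_v\to0$, and the set is $\gamma$-synchronizing.

*Part 3.* We reduce from 3-SAT [18], with $m$ variables and three distinct variables per clause. Give $o$ frequency $1$. Each variable node has frequency $0$ and receives weight $-1$ from $o$. For each clause, create $N$ nodes with frequency $1$. Each of them receives weight $3$ from $o$, and weight $+1$ or $-1$ from each variable of the clause, according to the sign of the literal.

Every variable node converges to $0$ or $\pi$, which we read as true or false. An unpinned one converges to $\pi$ unless it starts at $0$. An unpinned clause node with $b$ true literals then satisfies

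$$\dot\theta=1-2b\sin\theta+o(1).$$

If the formula is satisfiable, pin $o$ and the true variables. By the analysis of (6), these at most $m+1$ inputs give $\dot\theta\to0$ from almost every initial state.

If it is unsatisfiable, then along every trajectory some clause has $b=0$. Its unpinned copies have $\dot\theta\to1$, so more than $N$ inputs are needed. Taking $N$ to be a large enough power of the formula size makes the gap $N/(m+1)$ exceed $n^{1-\delta}$. ∎
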